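\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Tight Upper Bound for the Worst-Case Attribution Deviations\\ without Local Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small input perturbations can change a model attribution considerably. Wang and Kong determined the largest change on an $\ell_2$ ball of radius $\eps$ for attributions that are linear on the ball. For nonlinear attributions their formula need not be an upper bound, and repairing it with a Taylor remainder leaves a slack of order $\eps^2$. We remove the linearity assumption while keeping the bound tight. Given a bound on the nonlinearity and a sufficient spectral gap, two queries to the attribution and its gradient yield a closed-form upper bound with slack $O(\eps^4)$. More generally, an upper bound within a factor $1+\eta$ of the true worst case can be computed with $O(\eta^{-s/2})$ queries, or $O(\log(1/\eta))$ when $s=0$. The integer $s$ is given by explicit spectral thresholds, and the constants do not otherwise depend on the input dimension. For an invertible attribution gradient and nonlinearity up to a third of its squared norm, we prove that the thresholds and the exponents are optimal, even for randomized algorithms and saliency maps. The upper bounds also apply to cosine distance.
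\end{abstract}

\section{Introduction}
An attribution explains a prediction by assigning a score to each input feature. Such explanations can be manipulated by perturbations that are hard to see \cite{ghorbani,dombrowski}. A user who relies on one therefore needs to know how far it can move.

Wang and Kong \cite{wk} formulated this question as a maximization problem. Their main result \cite[Theorem 1]{wk} states that if the attribution $g$ is linear on the $\ell_2$ ball of radius $\eps$ about $x$, then
\begin{equation}\label{eq:wk}
W:=\max_{\|\delta\|_2\le\eps}\|g(x+\delta)-g(x)\|_2=\xi_{\max}\eps,
\end{equation}
where $\xi_{\max}$ is the largest singular value of $\nabla g(x)$. Attributions of smooth networks are generally not linear, and then $W$ can exceed $\xi_{\max}\eps$. Existing remedies either add a remainder term, which gives up tightness, or subdivide the ball, which can take time exponential in the input dimension $d$.

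In this paper we determine when tightness can be kept at a cost that does not depend on $d$. We measure nonlinearity by a number $\beta$, which is zero under the assumption of \cite{wk} and is $O(\eps)$ for every smooth attribution. Our contributions are the following.
\begin{itemize}
\item We give a closed-form upper bound on $W$ that uses two queries and has slack $O(\eps^4)$. It reduces to \eqref{eq:wk} when $\beta=0$ (Theorem~\ref{thm:two}).
\item We define explicit thresholds $\beta_1\le\dots\le\beta_d$ from the singular values of $\nabla g(x)$. For $\beta<\beta_{s+1}$, we compute an upper bound and an attack that agree within a factor $1+\eta$. This takes $O(\eta^{-s/2})$ queries, or $O(\log(1/\eta))$ if $s=0$ (Theorem~\ref{thm:upper}).
\item We show that $\Omega(\eta^{-s/2})$ queries are necessary as soon as $\beta>\beta_s$, provided that $\nabla g(x)$ is invertible and $\beta_s<\xi_{\max}^2/3$ (Theorem~\ref{thm:lower}). In this range no threshold and no exponent can be improved.
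\item We extend the upper bounds to cosine distance. We also show that one active label constraint, which is harmless in the linear case, can make the exponent grow with $d$ for every $\beta>0$.
\end{itemize}

Sec.~\ref{sec:prelim} fixes notation and reviews earlier work, and Sec.~\ref{sec:form} formulates the problem. The results are in Sec.~\ref{sec:bounds}, followed by examples in Sec.~\ref{sec:ex} and a conclusion in Sec.~\ref{sec:concl}. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries and related works}\label{sec:prelim}
Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, and $B$ is the closed unit ball of $\R^d$. Smooth means $C^\infty$.

\subsection{Model attribution}
Fix a classifier $f:\R^d\to\R^k$, an input $x$ and a label $y$. Write $g=g^y:\R^d\to\R^d$ for the attribution. Examples are the saliency map $\nabla f_y$, input*gradient and integrated gradients. Following \cite{wk}, let $H=\nabla g(x)$ be the transposed Jacobian and let $P=HH^\top$. The eigenvalues of $P$ are $\xi_{\max}^2=\lambda_1\ge\dots\ge\lambda_d\ge0$, with orthonormal eigenvectors $v_1,\dots,v_d$. We put $\Delta=\lambda_1-\lambda_2$.

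For a unit vector $u$, let $P_u$ be the compression of $P$ to $u^\perp$, with eigenvalues $\theta_1(u)\ge\dots\ge\theta_{d-1}(u)$. Cauchy interlacing gives $\lambda_{j+1}\le\theta_j(u)\le\lambda_j$.

\subsection{Attribution robustness}
Dombrowski et al.\ \cite{dombrowski} and Wang et al.\ \cite{smoothed} control attribution changes through curvature. In this spirit, if $\nabla g$ is $L$-Lipschitz on the ball, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
W\le\xi_{\max}\eps+L\eps^2/2.
\end{equation}
Wang and Kong \cite{wk} allow for a remainder by a multiplier in \eqref{eq:wk}, which they estimate from $g(x+\eps v_1)$. This estimate is not a certificate (Sec.~\ref{sec:ex}). Wicker et al.\ \cite{wicker} obtain certificates by interval propagation. Randomized smoothing \cite{center,wk2} certifies a smoothed attribution in place of the given one. Entesari and Fazlyab \cite{entesari} use Lipschitz bounds on the Hessian of a smooth network to build Taylor certificates for complete verification. To our knowledge, none of these works reaches arbitrary accuracy for $W$ with a dimension-free number of queries.

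Our proofs use several classical ideas. Global optimization of a general function with bounded Hessian needs order $\eta^{-d/2}$ queries, by the hidden-bump argument of Nemirovski and Yudin \cite{ny}. Vavasis \cite{vavasis} showed that for quadratic programs only the nonconvex directions need to be subdivided. We also use the reflection argument for trust-region problems \cite{ms}, an angle estimate of Davis--Kahan type \cite{dk}, and Lyapunov--Schmidt reduction. Sufficient conditions that compare a nonlinearity with a spectral gap are known for nonlinear eigenvector problems \cite{cai}. What is new here is the two-query certificate and the exact thresholds with matching query bounds.

\section{Formulation of tight upper bounds for attribution deviations}\label{sec:form}
We rescale the squared deviation to the unit ball:
\[
F(u)=\frac{\|g(x+\eps u)-g(x)\|^2}{2\eps^2},\qquad W=\eps\sqrt{2\max\nolimits_BF}.
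\]
If $g$ is $C^2$, then $F(0)=0$, $\nabla F(0)=0$ and $\nabla^2F(0)=P$.

\begin{definition}[Nonlinearity]
The attribution has \emph{nonlinearity at most $\beta$} if it is $C^2$ on $x+\eps B$ and $\|\nabla^2F(u)-P\|\le\beta$ for all $u\in B$.
\end{definition}

Local linearity gives $\beta=0$. If $g$ is $C^2$ and $\nabla g$ is $L$-Lipschitz on the ball, Appendix~\ref{app:beta} shows that one may take
\begin{equation}\label{eq:beta}
\beta=3\xi_{\max}L\eps+\tfrac32L^2\eps^2 .
\end{equation}
Thus we need no constant beyond the one already used in \eqref{eq:taylor}.

\begin{definition}[Tight upper bound]
A number $T$ is an \emph{$\eta$-tight upper bound} if $W\le T\le(1+\eta)W$.
\end{definition}

An algorithm is given $x,\eps,g(x),H$ and $\beta$. A \emph{query} at $u\in B$ returns $F(u)$ and $\nabla F(u)$. It costs one evaluation of the attribution and one vector--Jacobian product. We work in exact arithmetic.

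All our bounds start from the following description of a worst-case perturbation.

\begin{lemma}\label{lem:kkt}
Let the nonlinearity be at most $\beta<\lambda_1$, and let $u$ maximize $F$ on $B$. Then $\|u\|=1$ and $\nabla F(u)=\mu u$, where
\[
\|(P-\mu I)u\|\le\beta,\qquad|\mu-\lambda_1|\le\beta .
\]
\end{lemma}
\begin{proof}
Since $v_1^\top\nabla^2Fv_1\ge\lambda_1-\beta>0$, the maximizer is on the sphere, so $\nabla F(u)=\mu u$ for some $\mu$. Integrating the Hessian from $0$ gives $\|\nabla F(u)-Pu\|\le\beta$. This proves the first inequality and $\mu\le\lambda_1+\beta$.

For a unit vector $e\notin u^\perp$, put $z=-2\ip eu e$. Then $\|u+z\|=1$ and $\ip uz=-\|z\|^2/2$, so
\[
0\ge F(u+z)-F(u)\ge\tfrac12(e^\top Pe-\beta-\mu)\|z\|^2 .
\]
Such vectors $e$ are dense in the sphere, and hence $\mu\ge\lambda_1-\beta$.
\end{proof}

\section{Tight upper bounds for attribution deviations}\label{sec:bounds}
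\subsection{Upper bound from two queries without the label constraint}
We first query only $\pm v_1$, the two worst directions of the linear case. For $c<\Delta$, define
\[
U(c)=\max_{v=\pm v_1}\Big\{2F(v)+\sum_{i=2}^d\frac{\ip{\nabla F(v)}{v_i}^2}{\lambda_1-\lambda_i-c}\Big\}.
\]
The sum has the form of a second-order eigenvalue correction. Shifting its denominators turns it into a certificate.

\begin{theorem}\label{thm:two}
Let $\Delta>0$, and let the nonlinearity be at most $\beta\le\frac{\sqrt3}4\Delta$. Then
\[
\eps\sqrt{U(-9\beta/4)}\ \le\ W\ \le\ \eps\sqrt{U(9\beta/4)} .
\]
If $\beta\le\Delta/4$, then $U(9\beta/4)-U(-9\beta/4)\le7\beta^3/\Delta^2$.
\end{theorem}
\begin{proof}
Put $c=9\beta/4$, and note that $c<\Delta$. Take $u,\mu$ from Lemma~\ref{lem:kkt}, and let $\vartheta\in[0,\pi/2]$ be the angle between $u$ and the nearer of $\pm v_1$. We have $\mu-\lambda_2\ge\Delta-\beta>\beta\ge|\mu-\lambda_1|$ and
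\[
\beta^2\ge(\mu-\lambda_1)^2\cos^2\vartheta+(\mu-\lambda_2)^2\sin^2\vartheta .
\]
The right side is strictly increasing in $\vartheta$. At $\pi/6$ it is at least $3\Delta^2/16\ge\beta^2$, by Cauchy--Schwarz. Hence $\vartheta\le\pi/6$.

Now let $v=\pm v_1$, and let $u=v\cos\vartheta+b$ be any unit vector with $b\perp v$ and $0\le\vartheta\le\pi/6$. Write $\nabla F(v)=\mu_vv+w$ with $w\perp v$. Then $|\mu_v-\lambda_1|\le\beta$ and $\|w\|\le\beta$. Let $D$ be the restriction of $\lambda_1I-P$ to $v^\perp$. For $z=u-v$ we have $2\ip vz=-\|z\|^2$ and $z^\top(\lambda_1I-P)z=b^\top Db$. Taylor's theorem at $v$ therefore gives
\begin{equation}\label{eq:sandwich}
\big|2F(u)-2F(v)-2\ip wb+b^\top Db\big|\le2\beta\|z\|^2=\frac{2\beta\|b\|^2}{\cos^2(\vartheta/2)}\le c\|b\|^2 .
\end{equation}
For the upper bound, apply \eqref{eq:sandwich} to the maximizer and use $2\ip wb-b^\top(D-cI)b\le w^\top(D-cI)^{-1}w$. For the lower bound, take $b=(D+cI)^{-1}w$ for either sign of $v$. This choice is allowed because $\|b\|\le\beta/\Delta<\sin(\pi/6)$.

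Finally, $U(c)-U(-c)\le2c\beta^2/(\Delta^2-c^2)$, which is at most $7\beta^3/\Delta^2$ when $\beta\le\Delta/4$.
\end{proof}

For a fixed smooth attribution with $\Delta>0$, \eqref{eq:beta} gives $\beta=O(\eps)$. The theorem then applies for all small $\eps$, and its upper bound exceeds $W$ by $O(\eps^4)$. For $\beta=0$ both bounds equal $\xi_{\max}\eps$.

\subsection{Upper bound of arbitrary accuracy without the label constraint}
We next fix the radius and make the slack arbitrarily small. No gap between $\lambda_1$ and $\lambda_2$ is required.

\begin{definition}[Thresholds]\label{def:thr}
For $1\le j<d$, let $\beta_j$ be the least $\gamma\ge0$ for which there are $i\le j$ and $t\in[\lambda_{j+1},\lambda_j]$ such that, with $p=\lambda_i-t$ and $q=t-\lambda_{j+1}$,
\begin{equation}\label{eq:thr}
2\gamma\ge\lambda_1-t\qquad\text{and}\qquad2\gamma(p-q)\ge p^2-pq+q^2 .
\end{equation}
Put $\beta_d=\lambda_1$.
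\end{definition}

The choice $i=1$, $t=\lambda_{j+1}$, $2\gamma=\lambda_1-\lambda_{j+1}$ is feasible. So the minimum exists by compactness, and
\begin{equation}\label{eq:inter}
\lambda_1-\lambda_j\le2\beta_j\le\lambda_1-\lambda_{j+1}\qquad(1\le j<d).
\end{equation}
In particular the thresholds are nondecreasing. For $j=1$ we have $p^2-pq+q^2=(\Delta^2+3(p-q)^2)/4$. The best choice is $p-q=\Delta/\sqrt3$, which also satisfies the first condition, and so
\[
\beta_1=\tfrac{\sqrt3}4\,\Delta .
\]

\begin{theorem}\label{thm:upper}
Let $0\le s\le d-1$ and $0<\eta\le1/2$, and let the nonlinearity be at most $\beta<\beta_{s+1}$. A deterministic algorithm finds $\hat\delta$ with $\|\hat\delta\|=\eps$ such that
\[
\|g(x+\delta)-g(x)\|\le T:=(1+\eta)\,\|g(x+\hat\delta)-g(x)\|\qquad\text{for all }\|\delta\|\le\eps .
\]
It makes at most $K\log(1/\eta)$ queries if $s=0$, and at most $K\eta^{-s/2}$ queries if $s\ge1$, where
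\[
K=\Big(\frac{(s+2)\lambda_1}{\beta_{s+1}-\beta}\Big)^{O(s+1)}
\]
and the constant in the exponent is absolute.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Its key step shows that, near any worst-case perturbation, $F$ is strongly concave along the sphere in all but $s$ directions. Apart from queries, the algorithm uses only matrix arithmetic and symmetric eigendecompositions.

\subsection{Optimality of the thresholds and the exponents}
The same thresholds govern what any algorithm can do.

\begin{theorem}\label{thm:lower}
Fix $P\succ0$, an integer $1\le s\le d-1$ with $\beta_s<\lambda_1/3$, and $\beta>\beta_s$. Consider the saliency maps of smooth classifiers that have $H=P^{1/2}$, nonlinearity at most $\beta$, and a constant label on $x+\eps B$. Any randomized algorithm that returns an $\eta$-tight upper bound with probability at least $2/3$ on each of them makes $\Omega(\eta^{-s/2})$ queries in the worst case, as $\eta\to0$. This holds even if a query reveals the classifier's value and all its derivatives at the queried point.
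\end{theorem}

The proof is in Appendix~\ref{app:lower}, and the implied constant depends on $P$ and $\beta$. Together, the two theorems show that for $P\succ0$, $\beta\le\lambda_1/3$ and $s\ge1$, the query complexity is
\[
\Theta(\eta^{-s/2})\qquad\text{whenever }\beta_s<\beta<\beta_{s+1}.
\]

\subsection{Upper bound with the label constraint}
Let $W_y\le W$ be the largest deviation among perturbations that keep the predicted label. The upper bounds above also bound $W_y$. The bound $T$ is $\eta$-tight for $W_y$ whenever $\hat\delta$ keeps the label, which one forward pass decides.

In the linear case, a single linear label constraint does not change the optimum \cite[Sec.~4.3]{wk}. The next result shows that an arbitrarily small nonlinearity changes the situation. It is proved in Appendix~\ref{app:label}.

\begin{proposition}\label{prop:label}
Let $d\ge3$, $\lambda_1>\lambda_2=\dots=\lambda_d>0$ and $\beta>0$. For saliency maps with nonlinearity at most $\beta$, an $\eta$-tight upper bound on $W_y$ requires $\Omega(\eta^{-(d-2)/2})$ queries. This holds for randomized algorithms, even with two classes and a known linear decision boundary.
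\end{proposition}

\subsection{Upper bound based on cosine distance}
Wang and Kong derive a bound on the cosine distance $D_c$ from the Euclidean one. The conversion can lose an unbounded factor, since changes parallel to $g(x)$ count in $W$ but do not change the direction. Normalizing first avoids this loss.

\begin{corollary}
Suppose that $g$ does not vanish on $x+\eps B$, and that $\bar g=g/\|g\|$ satisfies the hypotheses of Theorem~\ref{thm:upper}, with its own matrix $P$ and constant $\beta$. Let $T$ be the resulting bound. Then
\[
\frac{T^2}{2(1+\eta)^2}\le\max_{\|\delta\|\le\eps}D_c\big(g(x+\delta),g(x)\big)\le\frac{T^2}2 .
\]
\end{corollary}
\begin{proof}
We have $D_c(g(x+\delta),g(x))=\frac12\|\bar g(x+\delta)-\bar g(x)\|^2$.
\end{proof}
The same identity transfers Theorem~\ref{thm:two} to cosine distance.

\section{Analytical examples}\label{sec:ex}
\subsection{Evaluation of the tightness of bounds}
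Take the saliency map of $f_y(z)=z_1^2+\frac12z_2^2+z_1^2z_2$ at $x=0$. Here $P=\operatorname{diag}(4,1)$, $L=4/\sqrt3$, $2F(\pm v_1)=4+\eps^2$ and $\ip{\nabla F(\pm v_1)}{v_2}=5\eps$. Theorem~\ref{thm:two} gives $W=2\eps+\frac73\eps^3+O(\eps^4)$. For small $\eps$ the bounds compare as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Bound & Value & Relation to $W$\\
\midrule
Linear bound \eqref{eq:wk} & $2\eps$ & too small\\
Adaptive bound of \cite{wk} & $\eps\sqrt{4+\eps^2}$ & too small\\
Taylor bound \eqref{eq:taylor} & $2\eps+2\eps^2/\sqrt3$ & valid, slack $\Theta(\eps^2)$\\
Theorem~\ref{thm:two} & $2\eps+\frac73\eps^3+O(\eps^4)$ & valid, slack $O(\eps^4)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Evaluation of the thresholds}
Let $d\ge3$ and $\lambda_1>\lambda_2=\dots=\lambda_d>\lambda_1/3$. By \eqref{eq:inter}, $\beta_2=\dots=\beta_{d-1}=\Delta/2$. The complexity has three regimes.
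\begin{center}
\begin{tabular}{lccc}
\toprule
Nonlinearity & $\beta<\frac{\sqrt3}4\Delta$ & $\frac{\sqrt3}4\Delta<\beta<\frac12\Delta$ & $\frac12\Delta<\beta<\lambda_1$\\
\midrule
Queries & $O(\log(1/\eta))$ & $\Theta(\eta^{-1/2})$ & $\Theta(\eta^{-(d-1)/2})$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:concl}
Local linearity is not needed for a tight bound on the worst-case $\ell_2$ attribution deviation. The cost of tightness is determined by the position of the nonlinearity among explicit spectral thresholds. Our results are theoretical and take a valid bound $\beta$ as input; we have not measured it on trained networks. We do not treat $\ell_\infty$ perturbations, the complexity exactly at a threshold, or the necessity of the logarithm below $\beta_1$.

\appendix
\section{Proofs}\label{app:proofs}
For $\gamma\ge0$, let $\Gamma(\alpha)=\alpha^2(2\gamma-\alpha)$. Both main proofs use Definition~\ref{def:thr} through the identity
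\begin{equation}\label{eq:cubic}
\Gamma(p)-\Gamma(-q)=(p+q)\big[2\gamma(p-q)-(p^2-pq+q^2)\big].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The first lemma bounds the curvature along the sphere at a maximizer.

\begin{lemma}\label{lem:curv}
Let $1\le j<d$ and $\beta<\beta_j$, and let $u,\mu$ be as in Lemma~\ref{lem:kkt}. Then $\theta_j(u)\le\mu-\beta_j$.
\end{lemma}
\begin{proof}
Otherwise there is $\gamma\in[\beta,\beta_j)$ with $t:=\mu-\gamma<\theta_j(u)$. By Lemma~\ref{lem:kkt}, \eqref{eq:inter} and interlacing,
\[
\lambda_{j+1}<\lambda_1-2\gamma\le t<\lambda_j .
\]
Thus $A=P-tI$ is invertible, and exactly $j$ of its eigenvalues $\alpha_i=\lambda_i-t$ are positive. Put $w=A^{-1}u=\sum_iw_iv_i$.

Since $\theta_j(u)>t$, the form $A$ is positive definite on a $j$-dimensional subspace $E\subset u^\perp$. The vector $w$ is $A$-orthogonal to $E$. If $w^\top Aw>0$, then $A$ would be positive definite on the $(j+1)$-dimensional space $E+\R w$. Hence
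\begin{equation}\label{eq:one}
\textstyle\sum_i\alpha_iw_i^2\le0 .
\end{equation}
On the other hand, Lemma~\ref{lem:kkt} gives
\begin{equation}\label{eq:twoo}
\textstyle\sum_i\alpha_iw_i^2\,\Gamma(\alpha_i)=u^\top A(2\gamma I-A)u=\gamma^2-\|(P-\mu I)u\|^2\ge0 .
\end{equation}

Let $c=\Gamma(\alpha_{j+1})>0$. The first condition in \eqref{eq:thr} holds and $\gamma<\beta_j$, so the second fails for every $i\le j$. By \eqref{eq:cubic}, $\Gamma(\alpha_i)<c$ for $i\le j$. Since $\Gamma$ decreases on $(-\infty,0]$, we have $\Gamma(\alpha_i)\ge c$ for $i>j$. Every term of $\sum_i\alpha_iw_i^2(\Gamma(\alpha_i)-c)$ is therefore nonpositive, while the sum is nonnegative by \eqref{eq:one} and \eqref{eq:twoo}. It follows that $w_i=0$ for all $i\le j$. As $w\ne0$, the sum in \eqref{eq:twoo} is then negative, a contradiction.
\end{proof}

The second lemma searches over $n$ coordinates and recovers the others by contraction.

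\begin{lemma}\label{lem:track}
Let $n\ge0$, $\rho>0$ and $\tau\in(0,1]$. Let $X=[-\rho,\rho]^n$, and let $Y$ be the ball of radius $\rho$ about $0$ in a Euclidean space. Suppose that $\mathcal T:X\times Y\to Y$ and an unknown point $(a^*,b^*)\in X\times Y$ satisfy
\[
\|\mathcal T(a,b)-b^*\|\le(1-\tau)\|b-b^*\|+2\|a-a^*\|\qquad\text{on }X\times Y.
\]
For each $N\ge1$, at most $\lceil2/\tau\rceil\sum_{k=1}^N2^{kn}$ evaluations of $\mathcal T$ produce $2^{Nn}$ points of $X\times Y$, one of which is within $(1+5\sqrt n/\tau)\rho2^{-N}$ of $(a^*,b^*)$.
\end{lemma}
\begin{proof}
Subdivide $X$ dyadically to depth $N$, and attach $b=0$ to the root. For a child cube with center $a$, start from the vector of its parent, apply $\mathcal T(a,\cdot)$ exactly $\lceil2/\tau\rceil$ times, and attach the result. Output the centers and vectors at depth $N$.

Follow a chain of cubes containing $a^*$. At depth $k$ the center is within $\sqrt n\rho2^{-k}$ of $a^*$. The errors $e_k=\|b-b^*\|$ therefore satisfy $e_0\le\rho$ and $e_k\le e_{k-1}/4+2\sqrt n\rho2^{-k}/\tau$. By induction, $e_k\le(1+4\sqrt n/\tau)\rho2^{-k}$. Adding the error of the center proves the claim.
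\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $m=\beta_{s+1}-\beta$, so that $0<m\le\lambda_1-\beta$. Put $\rho=c_0m/\lambda_1$ for a small absolute constant $c_0$. Fix a maximizer $u^*$ with multiplier $\mu$. Let $\pi_r$ be the projection onto the ball of radius $r$ about $0$; it is nonexpansive. All implied constants in this proof are absolute.

\emph{Step 1: a list containing a point within $\rho$ of $u^*$.}
Let $V=\operatorname{span}(v_1,\dots,v_{s+1})$, identified with $\R^{s+1}$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. The map $h(u)=\nabla F(u)-Pu$ is $\beta$-Lipschitz on $B$ and has norm at most $\beta$ there. For $\nu\in[-1,1]$, let $R_\nu$ be the inverse of $(\lambda_1+\nu\beta)I-P$ on $V^\perp$. By \eqref{eq:inter} and the resolvent identity,
\[
\|R_\nu\|\le\frac1{\beta+2m},\qquad\|R_\nu-R_{\nu'}\|\le\frac{\beta|\nu-\nu'|}{(\beta+2m)^2}.
\]
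If $s=d-1$, then $V^\perp=\{0\}$ and these bounds are trivial. For $(a,\nu)\in[-1,1]^{s+2}$ and $b\in V^\perp\cap B$, set
\[
\mathcal T((a,\nu),b)=R_\nu\Pi\,h(\pi_1(a+b))\in V^\perp\cap B .
\]
Write $u^*=a^*+b^*$ with $a^*\in V$ and $b^*\in V^\perp$, and write $\mu=\lambda_1+\nu^*\beta$ with $|\nu^*|\le1$. Since $(\mu I-P)u^*=h(u^*)$, we have $\mathcal T((a^*,\nu^*),b^*)=b^*$. Therefore
\[
\|\mathcal T((a,\nu),b)-b^*\|\le\frac\beta{\beta+2m}\|b-b^*\|+\|a-a^*\|+|\nu-\nu^*| .
\]
Lemma~\ref{lem:track} applies with $n=s+2$, radius $1$ and $\tau=m/\lambda_1$. Run it to accuracy $\rho/2$, and normalize each nonzero output $a+b$. Normalizing at most doubles the distance to $u^*$. We obtain a list of unit vectors, one of which is within $\rho$ of $u^*$. The length of the list and the number of queries are $((s+2)\lambda_1/m)^{O(s+1)}$.

\emph{Step 2: concavity in all but $s$ directions.}
For each listed vector $u_0$, define
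\[
\psi(z)=z+\sqrt{1-\|z\|^2}\,u_0,\qquad\Phi=F\circ\psi,\qquad z\in u_0^\perp,\ \|z\|\le2\rho .
\]
Split $u_0^\perp=E\oplus E'$ orthogonally, where $E$ is spanned by the top $s$ eigenvectors of $P_{u_0}$.

Suppose that $\|u_0-u^*\|\le\rho$. For a unit vector $e\in u_0^\perp$ we have
\[
D\psi(z)e=e+O(\rho),\qquad D^2\psi(z)[e,e]=-(1+O(\rho))u_0,\qquad\nabla F(\psi(z))=\mu u_0+O(\lambda_1\rho).
\]
The last estimate uses $\|\nabla^2F\|\le2\lambda_1$ and $0<\mu\le2\lambda_1$. The chain rule gives
\[
\|\nabla^2\Phi(z)-(P_{u_0}-\mu I)\|\le\beta+O(\lambda_1\rho).
\]
There is a rotation within $\rho$ of the identity that takes $u^*$ to $u_0$. So Weyl's inequality and Lemma~\ref{lem:curv} give
\[
\theta_{s+1}(u_0)\le\theta_{s+1}(u^*)+2\lambda_1\rho\le\mu-\beta-m+2\lambda_1\rho
\]
when $s<d-1$. When $s=d-1$, we have $E'=\{0\}$. In both cases, for small enough $c_0$,
\begin{equation}\label{eq:conc}
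\|\nabla^2\Phi(z)\|\le4\lambda_1,\qquad e^\top\nabla^2\Phi(z)e\le-\tfrac m2\|e\|^2\quad(e\in E').
\end{equation}
Moreover $u^*=\psi(z^*)$ for some $\|z^*\|\le\rho$, and $\nabla\Phi(z^*)=0$.

\emph{Step 3: refinement.}
For each listed $u_0$, identify $E$ with $\R^s$. Run the procedure of Lemma~\ref{lem:track} with $n=s$, radius $\rho$, $\tau=m/(8\lambda_1)$ and
\[
\mathcal T(a,b)=\pi_\rho\Big(b+\frac1{4\lambda_1}\nabla_{E'}\Phi(\pi_\rho(a)+b)\Big),\qquad b\in E',\ \|b\|\le\rho .
\]
Query $F$ at $\psi(\pi_\rho(a)+b)$ for every output of every run, and let $\hat u$ be the best of these points.

Consider a run with $\|u_0-u^*\|\le\rho$. By \eqref{eq:conc}, the map $\mathcal T$ is $(1-\tau)$-Lipschitz in $b$ and $1$-Lipschitz in $a$. At the two components of $z^*$ it returns the $E'$ component. So the lemma applies. Since $\pi_\rho$ fixes the $E$ component of $z^*$, some point $\pi_\rho(a)+b$ is within $O(\sqrt{s+1}\,2^{-N})$ of $z^*$. Using $\nabla\Phi(z^*)=0$ and \eqref{eq:conc}, we get
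\[
F(u^*)-F(\hat u)=O\big((s+1)\lambda_14^{-N}\big).
\]
We also have $F(u^*)\ge F(v_1)\ge(\lambda_1-\beta)/2\ge m/2$. Hence a choice of $N$ with $4^N=O((s+1)\lambda_1/(m\eta))$ gives
\[
F(\hat u)\ge(1-\eta)F(u^*)\ge(1+\eta)^{-2}F(u^*),
\]
where the last step uses $\eta\le1/2$. Take $\hat\delta=\eps\hat u$.

Each run makes $O(N/\tau)$ queries if $s=0$, and $O(2^{Ns}/\tau)$ queries if $s\ge1$. Multiplying by the length of the list gives the stated count.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Call a smooth function $\varphi:\R^d\to\R$ a \emph{potential} if $\nabla\varphi(0)=0$ and $\nabla^2\varphi(0)=P^{1/2}$. The logit $f_y(x+\eps z)=\eps^2\varphi(z)$ has a saliency map with $H=P^{1/2}$ and
\begin{equation}\label{eq:pot}
F=F_\varphi:=\tfrac12\|\nabla\varphi\|^2,\qquad\nabla^2F_\varphi=(\nabla^2\varphi)^2+D^3\varphi[\nabla\varphi].
\end{equation}
Taking $f_y-1$ as the second logit makes the label constant. We first record the hidden-bump argument in this setting.

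\begin{lemma}\label{lem:bump}
Let $Z\subset B$ be compact, and let $\varphi_0$ be a potential with $\max_B\|\nabla^2F_{\varphi_0}-P\|<\beta$. Suppose that $W_0=\max_Z\|\nabla\varphi_0\|$ is positive and is attained at every point of a nonempty $n$-dimensional submanifold of the unit sphere. Then an $\eta$-tight upper bound on $\max_Z\|\nabla\varphi\|$, for potentials with nonlinearity at most $\beta$, requires $\Omega(\eta^{-n/2})$ queries in the model of Theorem~\ref{thm:lower}.
\end{lemma}
\begin{proof}
For small $\sigma<1/2$, choose $M=\Omega(\sigma^{-n})$ points $z_k$ of the submanifold with mutual distances at least $2\sigma$. Let $\omega$ be smooth, supported in the open unit ball, with $\omega(0)=1$. Set
\[
\varphi^{(k)}(z)=\varphi_0(z)+c\sigma^2\,\omega\Big(\frac{z-z_k}\sigma\Big)\frac{\ip{\nabla\varphi_0(z_k)}{z-z_k}}{W_0}.
\]
The added terms have disjoint supports that avoid $0$. Their derivatives up to order three are $O(c)$, uniformly in $\sigma$. By \eqref{eq:pot}, for a small fixed $c>0$, every $\varphi^{(k)}$ is a potential with nonlinearity at most $\beta$. Also $\|\nabla\varphi^{(k)}(z_k)\|=W_0+c\sigma^2$. Choose $c\sigma^2=2\eta W_0$. Then no output is correct for both $\varphi_0$ and $\varphi^{(k)}$.

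Run an algorithm that makes at most $N$ queries on $\varphi_0$. For some $k$, it queries the $k$th support with probability at most $N/M$. Outside that event it behaves identically on $\varphi^{(k)}$. Thus $2/3-N/M\le1/3$, that is, $N\ge M/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may decrease $\beta$ so that $\beta_s<\beta<\lambda_1$. Put $\gamma=\beta_s$, take $i,t,p,q$ as in \eqref{eq:thr} with $j=s$, and put $\mu=t+\gamma$. The conditions \eqref{eq:thr} imply
\[
0\le q\le p\le2\gamma,\qquad t\ge\lambda_1-2\gamma,\qquad\mu\ge\lambda_1-\gamma>0 .
\]
We construct a potential to which Lemma~\ref{lem:bump} applies with $Z=B$ and $n=s$.

\emph{Step 1: the location of the maximum.}
We find a unit vector $u$ in the plane $\Lambda=\operatorname{span}(v_i,v_{s+1})$ with
\begin{equation}\label{eq:u}
\|(\mu I-P)u\|=\gamma,\qquad\theta_s(u)\ge t .
\end{equation}
If $q=0$, take $u=v_{s+1}$. If $q>0$, then \eqref{eq:cubic} gives $\Gamma(p)\ge\Gamma(-q)>0$, and we take $u$ proportional to
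\[
\sqrt{q(2\gamma+q)}\,v_i+\sqrt{p(2\gamma-p)}\,v_{s+1}.
\]
On $\Lambda$ we have $\mu I-P=\operatorname{diag}(\gamma-p,\gamma+q)$, which gives the first part of \eqref{eq:u}.

Let $u'\in\Lambda$ be a unit vector orthogonal to $u$. The number $u'^\top(P-tI)u'$ equals $p$ if $q=0$, and is a positive multiple of $\Gamma(p)-\Gamma(-q)$ otherwise. It is nonnegative in both cases. So $P-tI$ is positive semidefinite on the $s$-dimensional subspace of $u^\perp$ spanned by $u'$ and the $v_k$ with $k\le s$, $k\ne i$. This proves the second part.

\emph{Step 2: a quadratic with its maximum at $u$.}
Let $M$ be the symmetric map of $\Lambda$ with trace zero and $Mu=(\mu I-P)u$. Its norm is $\gamma$. Define $Q=P+M$ on $\Lambda$, and $Qv_k=\min(\lambda_k,\mu)v_k$ for $k\notin\{i,s+1\}$. On $\Lambda$ the eigenvalues of $Q$ are $\mu$ and $t+p-q-\gamma$. The latter lies in $[\lambda_1-3\gamma,\mu]$. Since $\gamma<\lambda_1/3$, we get
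\[
0\prec Q\preceq\mu I,\qquad Qu=\mu u,\qquad\|Q-P\|\le\gamma .
\]
Put $\varphi_Q(z)=\frac12z^\top Q^{1/2}z$. Then $\nabla\varphi_Q(u)=\sqrt\mu\,u$, and $\|\nabla\varphi_Q\|^2\le\mu$ on the sphere.

\emph{Step 3: a local model with a flat maximum.}
Let $C$ be the positive part of $tI-P_u$ on $u^\perp$, extended by $Cu=0$. By \eqref{eq:u}, $\dim\ker C\ge s+1$. For a vector $\ell$, set
\[
F_1(z)=\tfrac\mu2\|z\|^2-\tfrac12z^\top Cz+(\|z\|^2-1)\ip\ell{z-u}.
\]
On the sphere $F_1\le\mu/2$, with equality on $\ker C$. Also $\nabla F_1(u)=\mu u$ and
\[
\nabla^2F_1(u)-P=\mu I-C-P+2(u\ell^\top+\ell u^\top).
\]
Choose $\ell$ so that this matrix annihilates $u$. This is possible because $\ell\mapsto\ip\ell uu+\ell$ is invertible. The other eigenvalues of the matrix are then $\min(\mu-\theta_k(u),\gamma)\in[-\gamma,\gamma]$. Hence $\|\nabla^2F_1(u)-P\|\le\gamma$.

We use the local existence theorem given by the method of characteristics \cite[Sec.~3.2]{evans}, in the following form. Consider $\|\nabla\varphi\|^2=2F_1$, with $F_1$ smooth and with smooth data prescribed on a smooth hypersurface through $u$. Let $p_0$ be a vector that is not tangent to the hypersurface, satisfies $\|p_0\|^2=2F_1(u)$, and has the tangential gradient of the data at $u$ as its tangential part. Then there is a smooth solution in a neighborhood of $u$ that has these data and has gradient $p_0$ at $u$.

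Apply this on the unit sphere, with data $\varphi_Q$ and $p_0=\sqrt\mu\,u$. Call the solution $\varphi_1$, and put $r=\varphi_1-\varphi_Q$. Since $r=0$ on the sphere and $\nabla r(u)=0$, the form $\nabla^2r(u)$ vanishes on $u^\perp$. Differentiating the equation at $u$ gives $\nabla^2\varphi_1(u)u=\sqrt\mu\,u=Q^{1/2}u$, so $\nabla^2r(u)u=0$. Therefore $\nabla^2r(u)=0$. It follows, using \eqref{eq:pot}, that
\begin{equation}\label{eq:r}
D^kr(z)=O(\|z-u\|^{3-k})\quad(0\le k\le3),\qquad\nabla^2F_1(u)=Q+\sqrt\mu\,D^3r(u)[u].
\end{equation}

\emph{Step 4: gluing.}
For small $\zeta\in(0,1/2)$, choose a smooth $\chi:\R^d\to[0,1]$ that equals $1$ near $0$, is supported in $\{\|z\|<\zeta\}$, and satisfies $\|D^k\chi(z)\|\le\zeta\|z\|^{-k}$ for $k=1,2,3$. For example, take $\chi(z)=\chi_0(N^{-1}\log(\|z\|/\zeta))$ with $N$ large, where $\chi_0$ is a smooth step equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$.

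The matrix $S(\nu)=((1-\nu)Q+\nu P)^{1/2}$ is smooth in $\nu\in[0,1]$, because $P,Q\succ0$. Define the potential
\[
\varphi_0(z)=\tfrac12z^\top S(\chi(z))z+\chi(z-u)\,r(z),
\]
where the second term is extended by zero. We estimate $\nabla^2F_{\varphi_0}$ by \eqref{eq:pot}, with constants independent of $\zeta$.
\begin{itemize}
\item For $0<\|z\|<\zeta$, we have $\nabla\varphi_0=O(\|z\|)$, $\nabla^2\varphi_0=S(\chi(z))+O(\zeta)$ and $D^3\varphi_0=O(\zeta/\|z\|)$. Hence
\[
\nabla^2F_{\varphi_0}(z)=(1-\chi(z))Q+\chi(z)P+O(\zeta).
\]
At $z=0$ the Hessian is $P$.
\item For $\|z-u\|<\zeta$, \eqref{eq:r} gives $\nabla\varphi_0=\sqrt\mu\,u+O(\zeta)$, $\nabla^2\varphi_0=Q^{1/2}+O(\zeta)$ and $D^3\varphi_0=\chi(z-u)D^3r(u)+O(\zeta)$. Hence
\[
\nabla^2F_{\varphi_0}(z)=(1-\chi(z-u))Q+\chi(z-u)\nabla^2F_1(u)+O(\zeta).
\]
\item Elsewhere, $\nabla^2F_{\varphi_0}=Q$.
\end{itemize}
The matrices $P$, $Q$ and $\nabla^2F_1(u)$ are all within $\gamma$ of $P$. So the nonlinearity is at most $\gamma+O(\zeta)$, which is less than $\beta$ for small $\zeta$.

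On the sphere $r=0$, so $\nabla\varphi_0$ is a convex combination of $\nabla\varphi_Q$ and $\nabla\varphi_1$ near $u$, and equals $\nabla\varphi_Q$ elsewhere. Thus $\|\nabla\varphi_0\|\le\sqrt\mu$ on the sphere, and by Lemma~\ref{lem:kkt} on all of $B$. Equality holds at every unit vector of $\ker C$ that is close enough to $u$. These vectors contain an $s$-dimensional submanifold of the sphere, and Lemma~\ref{lem:bump} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:label}}\label{app:label}
Use coordinates in the basis $v_1,\dots,v_d$, and let $\varphi_0(z)=\frac12z^\top P^{1/2}z+\frac c3z_1^3$. By \eqref{eq:pot}, its nonlinearity is less than $\beta$ for small $c>0$. On $B$ we have
\[
\|\nabla\varphi_0(z)\|^2\le R(z_1):=(\sqrt{\lambda_1}\,z_1+cz_1^2)^2+\lambda_2(1-z_1^2),
\]
with equality on the sphere. For small $c$, the function $R$ is convex on $[-1,1]$ and $R(1)>R(-1)$. Choose $a\in(0,1)$ with $R(a)>R(-1)$.

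For every potential, define the second logit by $(f_y-f_{y'})(x+\eps z)=a-z_1$, and break ties in favor of $y$. The label is kept exactly on $Z=B\cap\{z_1\le a\}$. The maximum of $\|\nabla\varphi_0\|$ on $Z$ is attained on the whole $(d-2)$-dimensional sphere $\{\|z\|=1,\ z_1=a\}$. Apply Lemma~\ref{lem:bump}. \qed

\section{Analysis of the nonlinearity assumption}\label{app:beta}
We prove \eqref{eq:beta}. Let $G(u)=(g(x+\eps u)-g(x))/\eps$, so that $F=\frac12\|G\|^2$ and
\[
\nabla^2F=DG^\top DG+\ip G{D^2G}.
\]
If $g$ is $C^2$ and $\nabla g$ is $L$-Lipschitz on $x+\eps B$, then on $B$
\[
\|DG-H^\top\|\le L\eps,\qquad\|D^2G\|\le L\eps,\qquad\|G\|\le\xi_{\max}+L\eps/2 .
\]
Consequently
\[
\|\nabla^2F-P\|\le2\xi_{\max}L\eps+L^2\eps^2+(\xi_{\max}+L\eps/2)L\eps=3\xi_{\max}L\eps+\tfrac32L^2\eps^2 .
\]

\end{document}
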